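# A Short Proof of Learning Rates for Coefficient Regularization with Non-Identical Unbounded Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We give a short proof of the learning rate of Chang and Luo for coefficient-regularized least squares with an indefinite kernel and independent, non-identical, unbounded samples. The optimality condition is written as a pair of equations. One identity then expresses the sample error through quadrature errors and a noise term, which are bounded by scalar means and variances. No reproducing kernel Hilbert space, intermediate operator or separate measure error is needed. The argument also improves the sample error bound from $\lambda^{-3/2}T^{-1/2}$ to $\lambda^{-1}T^{-1/2}$.*

**Keywords:** Coefficient Regularization; Indefinite Kernel; Non-Identical Sampling; Quadrature Error; Learning Rates

## 1. Introduction

This note gives an elementary proof of the main theorem of Chang and Luo [1, Theorem 5].

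Fix a compact metric space $(X,d)$ and a probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and conditional distributions $\rho(\cdot|x)$. The target is the regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

Let $K:X\times X\to\mathbb R$ be continuous, with no symmetry or positivity assumed. Given a sample $z=\{(x_t,y_t)\}_{t=1}^T$ and $\lambda>0$, the estimator is

$$f_{z,\lambda}=\sum_{i=1}^T a_iK(\cdot,x_i),\qquad 
a=\arg\min_{c\in\mathbb R^T}\Big\{\frac1T\sum_{t=1}^T\Big(y_t-\sum_{i=1}^Tc_iK(x_t,x_i)\Big)^2+\lambda T|c|^2\Big\},\tag{1.1}$$

where $|\cdot|$ is the Euclidean norm.

Sun and Wu [2] analysed (1.1) for i.i.d. samples by means of integral operators. Wu [3] and Guo and Shi [4] obtained sharper i.i.d. results under an additional condition on the singular system of the kernel. The non-identical sampling model comes from Smale and Zhou [5], and Sun and Guo [6] used it for coefficient regularization with Mercer kernels and bounded outputs.

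The closest works are Cai [7] and Chang and Luo [1], which treat indefinite kernels with non-identical unbounded samples. Both use a reproducing kernel Hilbert space and an intermediate integral operator. The proof in [1] starts from the closed formula for $f_{z,\lambda}$ in [2]. It needs an operator perturbation bound for the change of marginal, an auxiliary kernel, and expansions over four and five sample indices.

We instead insert the estimator into the population equations and estimate how far it is from solving them. Two classical devices lie behind this: Nyström interpolation, which extends a discrete solution to a function [8], and the augmented system of least squares, which keeps the residual as a second unknown [9]. The operator $L_KL_K^*$ is taken from [2], and the comparison with $c=0$ in (1.1) is also used in [1].

## 2. Assumptions and Main Results

For $0\le s\le1$, the Hölder space $C^s(X)$ has the norm

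$$\|h\|_{C^s}=\|h\|_\infty+\sup_{u\ne v}\frac{|h(u)-h(v)|}{d(u,v)^s},$$

which satisfies $\|h_1h_2\|_{C^s}\le\|h_1\|_{C^s}\|h_2\|_{C^s}$.

The pairs $(x_t,y_t)$ are independent. The point $x_t$ has law $\rho_X^{(t)}$, and given $x_t$, the output $y_t$ has law $\rho(\cdot|x_t)$. We assume that for some $C_1>0$ and $0<\alpha<1$,

$$\delta_t:=\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}\le C_1\alpha^t\quad(t\ge1).\tag{2.1}$$

Only the sum $B:=\sum_{t\ge1}\delta_t\le C_1\alpha/(1-\alpha)$ will enter the proof.

On $L^2_{\rho_X}$ define

$$L_Kh(x)=\int_XK(x,u)h(u)\,d\rho_X(u),\qquad L_K^*h(x)=\int_XK(u,x)h(u)\,d\rho_X(u).$$

The positive operator $L=L_KL_K^*$ is the integral operator of $\tilde K(u,v)=\int_XK(u,x)K(v,x)\,d\rho_X(x)$, written $L_{\tilde K,\rho_X}$ in [1]. Setting $f_\lambda=(\lambda I+L)^{-1}Lf_\rho$, we split the error into a sample error and a regularization error:

$$\|f_{z,\lambda}-f_\rho\|_\rho\le\|f_{z,\lambda}-f_\lambda\|_\rho+\|f_\lambda-f_\rho\|_\rho.\tag{2.2}$$

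The remaining assumptions are as follows.

**Kernel condition:**
$$\kappa:=\sup_{x\in X}\max\{\|K(x,\cdot)\|_{C^s},\|K(\cdot,x)\|_{C^s}\}<\infty.\tag{2.3}$$

**Unbounded hypothesis:**
$$\frac1T\sum_{t=1}^TEy_t^2\le M^2\quad(T\ge1).\tag{2.4}$$

**Source condition:**
$$f_\rho\in C^s(X),\qquad f_\rho=L^rh_\rho\ \text{ in }L^2_{\rho_X}\text{ for some }h_\rho\in L^2_{\rho_X}.\tag{2.5}$$

**Remark 1.** These are the conditions under which [1] proves its Theorem 5, although three points are implicit in the statement there.

- The explicit constant of that theorem contains $|K|_{C^s(X\times X)}$; see [1, Theorem 12 and (3.5)]. Whenever it is finite, (2.3) holds with $\kappa\le\|K\|_\infty+|K|_{C^s(X\times X)}$. We need no separate condition on $\tilde K$.
- The second moment bound is displayed in [1] for $\rho$. The proof of [1, Theorem 12] applies it to the sample, in the form (2.4).
- For $r\ge1/2$, the singular value decomposition of $L_K$ gives $L^rh_\rho=L_Kh$ with $\|h\|_\rho\le\kappa^{2r-1}\|h_\rho\|_\rho$. In [1, Propositions 8 and 11], $f_\rho$ is identified with this function on $X$, as an element of the reproducing kernel Hilbert space of $\tilde K$. Hence $\|f_\rho\|_{C^s}\le\kappa\|h\|_\rho\le\kappa^{2r}\|h_\rho\|_\rho$.

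Section 4 shows that the theorem becomes false if any one of these three points is omitted.

**Theorem 2.** *Assume (2.1) and (2.3)–(2.5) with $r>0$, and put $m=\min\{r,1\}$. For all $T\ge1$ and $0<\lambda\le1$,*

$$E\|f_{z,\lambda}-f_\rho\|_\rho\le\frac{C'}{\lambda\sqrt T}+C''\lambda^m,\tag{2.6}$$

*where*

$$C'=\tfrac32(B+3)\kappa^2M+\tfrac12\kappa\big(M+B\|f_\rho\|_{C^s}\big),\qquad C''=\kappa^{2(r-m)}\|h_\rho\|_\rho.$$

*In particular, if $1/2<r\le3/2$ and $\lambda=T^{-\theta}$ with $0<\theta<1/3$, then*

$$E\|f_{z,\lambda}-f_\rho\|_\rho\le(C'+C'')\,T^{-\min\{1/2-3\theta/2,\ (r-1/2)\theta\}}.\tag{2.7}$$

Inequality (2.7) is Theorem 5 of [1]. For identically distributed samples, no Hölder regularity is required.

**Corollary 3.** *Let the sample be i.i.d. with law $\rho$, and let $K$ be any continuous kernel. Suppose that $\int y^2d\rho\le M^2$ and $f_\rho=L^rh_\rho$ with $r>0$ and $h_\rho\in L^2_{\rho_X}$. Then (2.6) holds with $s=0$, $B=0$ and the term $B\|f_\rho\|_{C^s}$ omitted.*

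The choice $\lambda=T^{-1/(2m+3)}$ gives the expected error $O(T^{-m/(2m+3)})$, which is the bound established in the proof of [1, Theorem 7].

## 3. Error Analysis

We bound the two terms of (2.2) in turn.

### 3.1 Regularization Error Estimation

This step is standard (compare [10]). The spectrum of $L$ lies in $[0,\kappa^2]$, and $\lambda^{1-m}\sigma^m\le\lambda+\sigma$ for $\sigma\ge0$. Since $f_\rho-f_\lambda=\lambda(\lambda I+L)^{-1}L^rh_\rho$,

$$\|f_\lambda-f_\rho\|_\rho\le\sup_{0\le\sigma\le\kappa^2}\frac{\lambda\sigma^r}{\lambda+\sigma}\,\|h_\rho\|_\rho\le C''\lambda^m.\tag{3.1}$$

### 3.2 Estimate for the Quadrature Error

For a continuous function $h$ on $X$, write

$$\Delta[h]=\frac1T\sum_{t=1}^Th(x_t)-\int_Xh\,d\rho_X.$$

**Lemma 4.** *Let $H$ be continuous on $X^3$, with $\|H(x,u,\cdot)\|_{C^s}\le\kappa^2$ for all $x,u$. Let $w\in\mathbb R^T$ be any random vector, possibly depending on the sample. Then $Q(x)=\sum_iw_i\Delta[H(x,x_i,\cdot)]$ satisfies*

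$$E\|Q\|_\rho\le(B+3)\kappa^2\,(E|w|^2)^{1/2}.$$

**Proof.** Put $D_i(x)=\Delta[H(x,x_i,\cdot)]$. Fix $x$ and $i$, and condition on $x_i$. Then $h=H(x,x_i,\cdot)$ is a fixed function, and $TD_i(x)$ is the sum of the $T$ independent variables $h(x_t)-\int h\,d\rho_X$. Each has variance at most $\kappa^4$. Its mean has absolute value at most $\kappa^2\delta_t$ if $t\ne i$, and at most $2\kappa^2$ if $t=i$. Therefore

$$ED_i(x)^2\le\kappa^4\,\frac{T+(B+2)^2}{T^2}\le\frac{(B+3)^2\kappa^4}{T}.$$

Integrating over $x$ and summing over $i$ gives $E\sum_i\|D_i\|_\rho^2\le(B+3)^2\kappa^4$. Since $\|Q\|_\rho\le|w|\,(\sum_i\|D_i\|_\rho^2)^{1/2}$, the Cauchy–Schwarz inequality finishes the proof. ∎

### 3.3 Sample Error Estimation

**Proposition 5.** *Under the assumptions of Theorem 2, $E\|f_{z,\lambda}-f_\lambda\|_\rho\le C'/(\lambda\sqrt T)$.*

**Proof.** Write $f=f_{z,\lambda}$ and set

$$b_t=\frac{y_t-f(x_t)}{\lambda T},\qquad g=\sum_{t=1}^Tb_tK(x_t,\cdot).$$

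The gradient of the objective in (1.1) vanishes at $a$, which says exactly that $a_i=g(x_i)/T$. Comparing the objective at $a$ and at $0$ gives

$$\lambda^2T|b|^2+\lambda T|a|^2\le\frac1T\sum_{t=1}^Ty_t^2.\tag{3.2}$$

By (2.4), it follows that $E|b|^2\le M^2/(\lambda^2T)$ and $E|a|^2\le M^2/(\lambda T)$.

Define
$$p=f-L_Kg,\qquad q=\lambda g+L_K^*(f-f_\rho).$$
The function $g$ cancels in $\lambda p+L_Kq$, leaving

$$\lambda p+L_Kq=\lambda f+L(f-f_\rho)=(\lambda I+L)(f-f_\lambda).$$

The operator $R=(\lambda I+L)^{-1}$ satisfies $\|\lambda R\|\le1$ and $\|RL_K\|^2=\|RLR\|\le\sup_{\sigma\ge0}\sigma/(\lambda+\sigma)^2=1/(4\lambda)$. Hence

$$\|f-f_\lambda\|_\rho\le\|p\|_\rho+\frac{\|q\|_\rho}{2\sqrt\lambda}.\tag{3.3}$$

From $a_i=g(x_i)/T$ and from the definition of $g$, respectively,

$$p(x)=\Delta[K(x,\cdot)g]=\sum_{i=1}^Tb_i\,\Delta[K(x,\cdot)K(x_i,\cdot)],$$

$$q(x)=\xi(x)-\Delta[K(\cdot,x)f]=\xi(x)-\sum_{i=1}^Ta_i\,\Delta[K(\cdot,x)K(\cdot,x_i)],$$

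where $\xi(x)=\frac1T\sum_ty_tK(x_t,x)-L_K^*f_\rho(x)$. By (2.3), Lemma 4 applies to both sums, so

$$E\|p\|_\rho\le\frac{(B+3)\kappa^2M}{\lambda\sqrt T},\qquad E\|q\|_\rho\le E\|\xi\|_\rho+\frac{(B+3)\kappa^2M}{\sqrt{\lambda T}}.$$

Finally, $\xi(x)$ has variance at most $\kappa^2M^2/T$, by independence and (2.4). Its mean satisfies

$$|E\xi(x)|=\Big|\frac1T\sum_{t=1}^T\int_XK(\cdot,x)f_\rho\,d(\rho_X^{(t)}-\rho_X)\Big|\le\frac{\kappa B\|f_\rho\|_{C^s}}{T}.\tag{3.4}$$

Thus $E\|\xi\|_\rho\le(E\|\xi\|_\rho^2)^{1/2}\le\kappa(M+B\|f_\rho\|_{C^s})/\sqrt T$. Insert these bounds in (3.3) and use $\lambda^{-1/2}\le\lambda^{-1}$. ∎

**Proof of Theorem 2.** Adding (3.1) to the bound of Proposition 5 gives (2.6). For $\lambda=T^{-\theta}$, the right side of (2.6) is $C'T^{-(1/2-\theta)}+C''T^{-m\theta}$. This implies (2.7), because $1/2-\theta\ge1/2-3\theta/2$, and $m\ge r-1/2$ when $r\le3/2$. ∎

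**Proof of Corollary 3.** With $s=0$ we have $\kappa\le3\|K\|_\infty<\infty$, and every $\delta_t$ is zero. The assumption $f_\rho\in C^s(X)$ was used only in (3.4), whose left side now vanishes. ∎

## 4. Discussion

The non-identical marginals enter the proof only through the means in Lemma 4 and in (3.4), so no separate measure error arises. There are two further gains.

- The distances $\delta_t$ need only be summable, and all $r>0$ are covered.
- Taking $\lambda=T^{-1/(2m+2)}$ in (2.6) gives the rate $T^{-m/(2m+2)}$, which is $T^{-1/4}$ for $r\ge1$. The best rate available from (2.7) is $T^{-(2r-1)/(4r+4)}$, which is never faster than $T^{-1/5}$.

We close by showing that none of the three points in Remark 1 can be omitted. These examples play no part in the proof. In each, $s=1$ and $\lambda=T^{-\theta}$ with $0<\theta<1/3$. Each satisfies (2.1), $\int y^2d\rho\le1$, $\tilde K\equiv1$, and $f_\rho=L^rf_\rho$ in $L^2_{\rho_X}$ for every $r>0$.

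- **The moment bound must apply to the sample.** Take $X=[0,1]$, $K\equiv1$, $\rho_X$ the point mass at $0$, and $x_t=2^{-t}$. Then $f_{z,\lambda}=\bar y/(1+\lambda)$, where $\bar y$ is the mean of the outputs. Let $y=0$ at $x=0$, and let $y=\pm1/x$ with equal probabilities for $x>0$. Then $f_\rho\equiv0$, but conditioning on $y_T$ gives $E|\bar y|\ge2^T/T$.

- **Regularity of $f_\rho$ only almost everywhere is not enough.** In the same example, let $y=1$ for $x>0$ instead. Then $f_\rho=0$ in $L^2_{\rho_X}$, while the error is $1/(1+\lambda)\ge1/2$.

- **Regularity of $\tilde K$ cannot replace that of $K$.** Take $X=[-1,1]$ and $y\equiv1$. Let $\rho_X$ be uniform on $\{\pm1\}$ and $\rho_X^{(t)}$ uniform on $\{\pm(1-2^{-t})\}$. Put $T_n=2^{2^n}$. Choose an even continuous $\varphi:X\to[0,1]$ with $\varphi(1)=0$ and $\varphi(1-2^{-t})=1/n$ whenever $T_{n-1}<t\le T_n$, $n\ge1$. Let $K(x,u)=1+x\varphi(u)$.

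  Then $f_{z,\lambda}(x)=\beta+\gamma x$, where $\beta=\sum a_i$ and $\gamma=\sum a_i\varphi(x_i)$, and the squared error is $(\beta-1)^2+\gamma^2$. For $T=T_n$, inequality (3.2) gives
  $$|\gamma-\beta/n|\le\sum_{i\le\sqrt T}|a_i|\le T^{1/4}(\lambda T)^{-1/2}\le T^{-1/12}.$$
  Hence $2\|f_{z,\lambda}-f_\rho\|_\rho\ge|\beta-1|/n+|\gamma|\ge1/n-T^{-1/12}$. Since $n=\log_2\log_2T$, no polynomial rate holds.
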